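# The Critical Radius of the Ball Proximal Point Method on Homogeneous Random Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ball Proximal Point Method (BPM) repeatedly minimizes an objective over a ball around the current point. Gruntkowska et al. (2026) proved that it converges globally under an alignment condition, but that condition does not say what radius a given rugged landscape needs. We show that on statistically homogeneous random landscapes the radius is governed by the diameter of the set of nearly optimal points.

For homogeneous landscapes with a log-concave law and no ties, we prove a sharp bound on the expected number of fixed points of BPM in terms of the probability that this diameter is small. For homogeneous Gaussian landscapes on subsets of the sphere, with normalized increments comparable to Euclidean distance, we obtain a threshold $t_c$. Above it, with high probability, BPM reaches an exact global minimizer from every starting point in a dimension-free number of steps, even after a small uniform perturbation of the objective. Below it, arbitrarily small perturbations can make BPM fail.

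For even spherical spin glasses in a nonzero external field, $t_c=\sqrt{2(1-q_0)}$, where $q_0$ is the bottom of the support of the zero-temperature Parisi measure. For the pure models among them, the threshold is sharp without any perturbation.

## 1 Introduction

Random functions of many variables are a standard model of non-convexity in machine learning and statistical physics (Fyodorov, 2004; Auffinger et al., 2013; Pascanu et al., 2014). They can have exponentially many critical points, so a small gradient says little about optimality. This makes them a natural test for any theory of global optimization that allows spurious local minima.

### 1.1 Limitations of Alignment-Based Theory

Let $f$ be continuous on a closed set $\mathcal M\subseteq\mathbb R^d$ and equal to $+\infty$ elsewhere. Write $f_\star=\min f$ and $\mathcal B(x,t)=\{y\in\mathcal M:\|y-x\|\le t\}$, with the Euclidean norm. BPM with radius $T$ (Gruntkowska et al., 2025) is the iteration

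$$x_{k+1}\in\operatorname{brox}_f^T(x_k):=\operatorname*{arg\,min}_{y\in\mathcal B(x_k,T)}f(y).$$

Ball oracles are well understood for convex objectives (Carmon et al., 2020; Richtárik and Li, 2026). For non-convex ones, Gruntkowska et al. (2026) introduced *Broximal Alignment*. It has two parts:

- There is a minimizer $x_\star$ such that $\langle x-u,x_\star-u\rangle\le0$ whenever $u\in\operatorname{brox}_f^T(x)$ and $\mathcal B(x,T)$ contains no minimizer.
- If $\operatorname{brox}_f^T(x)=\{x\}$, then $x$ is optimal.

Under this condition, BPM terminates in $O(1+\|x_0-x_\star\|^2/T^2)$ steps.

Both parts must hold at every point of the domain, and the second assumes that the radius is already large enough to escape. This leaves a basic question open:

> *Which feature of a rugged landscape determines the smallest radius at which BPM converges globally?*

### 1.2 Traps and Near-Ties

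Call $x$ a **$T$-trap** if $x\in\operatorname{brox}_f^T(x)$, and call a trap *spurious* if $f(x)>f_\star$. Let

$$S_\delta=\{x\in\mathcal M:f(x)\le f_\star+\delta\}.$$

One source of spurious traps is evident. If $S_\delta$ contains two points more than $T$ apart, then changing $f$ by at most $2\delta$ makes one of them the minimizer and the other a trap. We call such a pair a *near-tie*.

For a general function, the absence of near-ties says nothing about the rest of the landscape, since a wide basin may lie far above the optimal value. We show that for a large class of random functions, near-ties control traps at every height.

## 2 Contributions

▷ **A trap inequality.** For homogeneous log-concave landscapes without ties (Assumption 3.1) and $T>t$, the expected number of $T$-traps with value below $f_\star+s$ is at most $\mathbb P(\operatorname{diam}S_\delta\le t)^{-s/\delta}$ (Theorem 4.1). The bound is sharp and involves neither the dimension nor any smoothness.

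▷ **The critical radius.** For the Gaussian landscapes of Assumption 3.2, the limiting diameter of the near-optimal set is exactly the threshold for global convergence that is stable under small perturbations. Above it, the number of steps is dimension-free (Theorem 4.2 and Corollary 4.3).

▷ **Spin glasses.** We compute this radius for even spherical spin glasses in a nonzero field, including the phase with broken replica symmetry (Theorem 5.1). We also show that Broximal Alignment can fail far above it (Proposition 5.2).

▷ **Model-based steps.** In the same Gaussian class, regularized steps on local models with cubic error reach a suboptimality controlled by the square root of the radius, with no ball oracle for $f$ (Theorem 6.1).

Section 3 explains the mechanism and states the assumptions. Section 4 gives the main results, Section 5 the examples, and Section 6 the model-based method. The proofs are in the Appendix.

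## 3 Optimization Beyond Alignment

Local minima of random landscapes are usually counted by the Kac–Rice formula, which requires a random matrix calculation for each model. Such calculations show that a strong field or confinement makes the landscape simple. The transition has repeatedly been found to match the onset of replica symmetry at zero temperature, which is a property of the ground state alone. This has been seen for confined Gaussian fields (Fyodorov and Williams, 2007), spherical models (Belius et al., 2022; Huang and Sellke, 2023), the elastic manifold (Ben Arous et al., 2021; Ben Arous and Kivimae, 2024), and sums of plane waves (Lacroix-A-Chez-Toine and Fyodorov, 2024).

The closest algorithmic result is that of Huang and Sellke (2023). In the trivial phase of multi-species spherical models, they also control approximate critical points and deduce fast convergence of Langevin dynamics. Outside such phases, counting local minima does not reveal what radius is needed to escape them. On the hypercube, the expected count stays exponential at every field strength (McKenna and Wu, 2026). Stability against larger moves and distances between minima have been studied by physics methods (Biroli and Monasson, 2000; Kent-Dobias, 2023).

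Near-optimal sets have their own literature, under the names *asymptotic essential uniqueness* (Aldous, 2001) and *multiple valleys* (Chatterjee, 2014; Auffinger and Chen, 2018). Our results turn information of that kind into a statement about the whole landscape. We know of no earlier implication of this type that is independent of the model.

### 3.1 The Origins

The mechanism is easiest to see on a finite domain. Suppose that the law of $f$ is log-concave and invariant under a transitive group of isometries, and that $f$ has no ties. Fix $o\in\mathcal M$ and set

$$g(s)=|\mathcal M|\cdot\mathbb P\big(f(o)\le f(y)\text{ for }y\in\mathcal B(o,t),\ \ f(o)\le f(y)+s\text{ for all other }y\big).$$

For $s\ge0$, invariance shows that $g(s)$ is the expected number of $t$-traps within $s$ of the optimal value. In particular, $g(0)=1$. At negative arguments the same function measures the absence of near-ties: $g(-\delta)\ge\mathbb P(\operatorname{diam}S_\delta\le t)$.

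The constraints are linear in $(f,s)$, so $g$ is log-concave by Prékopa's theorem. If $\log g$ is almost flat on $[-\delta,0]$, it must remain almost flat to the right of $0$. Hence few near-ties imply few traps.

This use of Prékopa's theorem for the probability that one alternative beats the others is familiar from discrete choice theory (Caplin and Nalebuff, 1991). The additional ingredient here is homogeneity, which turns that probability into a count normalized by $g(0)=1$.

The argument extends to continuous domains. A random continuous function has a *log-concave law* if all its finite-dimensional continuous linear images are log-concave. Every Gaussian field qualifies.

**Assumption 3.1 (Homogeneous log-concave landscape).** One of the following holds.

- **(a)** $\mathcal M$ is an orbit of a closed subgroup $G$ of $O(d)$, and $f$ is a random continuous function on $\mathcal M$ whose law is log-concave and $G$-invariant.
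- **(b)** $\mathcal M=\mathbb R^d$ and $f(x)=\frac12\langle x,\mathbf Ax\rangle+V(x)$ with a fixed $\mathbf A\succ0$. The random function $V$ is continuous, has a log-concave law and stationary increments, and is almost surely $o(\|x\|^2)$ at infinity.

In addition, there are *no ties*: on each fixed closed ball that meets $\mathcal M$, the minimizer of $f$ is almost surely unique.

For Gaussian fields, the last requirement holds whenever $\operatorname{Var}(f(x)-f(y))>0$ for $x\ne y$ (Kim and Pollard, 1990, Lemma 2.6). To count iterations, we use the following special case.

**Assumption 3.2 (Homogeneous Gaussian landscape).** Case (a) holds, $\mathcal M$ lies in the unit sphere, and $f$ is a centered Gaussian field. For some $a\in(0,1]$,

$$a^2\|x-y\|^2\le d\,\mathbb E\big(f(x)-f(y)\big)^2\le\|x-y\|^2\qquad\text{for all }x,y\in\mathcal M.$$

The factor $d$ keeps the range of $f$ bounded as $d$ grows.

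**Definition 3.3 (Critical radius).** Let $(f_d)$ be landscapes satisfying Assumption 3.2 with a common $a$, in dimensions $d\to\infty$. Their *critical radius* $t_c$ is the infimum of all $t>0$ for which there is a $\delta>0$ such that $\mathbb P(\operatorname{diam}S_\delta\le t)\ge\frac12$ for all large $d$.

This definition refers to no algorithm, and it concerns only the bottom of the landscape.

## 4 Convergence Theory

Let $N_T(s)$ be the number of $T$-traps $x$ with $f(x)<f_\star+s$. The count includes the global minimizer.

**Theorem 4.1 (Trap inequality).** Let Assumption 3.1 hold, let $0<t<T$ and $\delta,s>0$, and suppose that $\pi:=\mathbb P(\operatorname{diam}S_\delta\le t)>0$. Then

$$\boxed{\ \mathbb E\,N_T(s)\le\pi^{-s/\delta}\ }$$

Consequently, with probability at least $2-\pi^{-s/\delta}$, every run of BPM with radius $T$ and $f(x_0)<f_\star+s$ reaches the global minimizer in finitely many steps.

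For bounded $s/\delta$, the failure probability is thus $O(1-\pi)$ as $\pi\to1$. In the Gaussian case, $\pi\ge\frac12$ is already enough, and we can bound the number of steps. By an *$\varepsilon$-perturbation* of $f$ we mean a lower semicontinuous function $\tilde f$ with domain $\mathcal M$ and $\sup_{\mathcal M}|\tilde f-f|\le\varepsilon$. It may depend on $f$ arbitrarily.

**Theorem 4.2 (Dimension-free global convergence).** For all $a,\delta\in(0,1]$ and $0<t<T$, there are $\varepsilon>0$ and $K\in\mathbb N$, depending only on these four numbers, with the following property. Suppose that Assumption 3.2 holds and

$$\mathbb P(\operatorname{diam}S_\delta\le t)\ge\tfrac12.\tag{1}$$

Then, with probability at least $1-6e^{-\delta^2d/1024}$, for every $\varepsilon$-perturbation $\tilde f$ and every $x_0\in\mathcal M$, BPM on $\tilde f$ with radius $T$ reaches an exact global minimizer of $\tilde f$ within $K$ steps.

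This includes $\tilde f=f$ and allows any tie-breaking rule. Since $T$ can be arbitrarily close to $t$, we obtain a threshold.

**Corollary 4.3.** In the setting of Definition 3.3:

1. If $T>t_c$, the conclusion of Theorem 4.2 holds for all large $d$, with $\varepsilon$, $K$ and $\delta$ independent of $d$.
2. If $0<T<t_c$ and $\varepsilon>0$, then for infinitely many $d$, with probability greater than $\frac12$, some $\varepsilon$-perturbation has a non-optimal point that BPM with radius $T$ cannot leave.

When $t_c=0$, part 1 says that essential uniqueness of the ground state excludes spurious traps of every fixed radius, with probability exponentially close to one. It makes no claim about traps whose radius vanishes as $d\to\infty$.

## 5 Unpacking the Critical Radius

### 5.1 Toy Examples

**Example 1 (Scope).** Case (a) allows spheres, hypercubes, tori and Stiefel manifolds. It also includes the assignment and traveling salesman problems with i.i.d. uniform, exponential or Gaussian costs. There $\mathcal M$ consists of incidence vectors, and BPM is best-improvement local search with a bounded number of edge exchanges. Case (b) covers a quadratic bowl plus stationary Gaussian oscillations with nondegenerate increments. This is a random counterpart of the example $|x|+10\sin x$ of Gruntkowska et al. (2026).

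**Example 2 (Theorem 4.1 is sharp).** Let $\mathcal M=\{e_1,\dots,e_d\}$ and $f(e_i)=\log E_i$, with independent standard exponentials $E_i$. For $t<T<\sqrt2$, every point is a trap, and

$$\mathbb E N_T(s)=\frac{d}{1+(d-1)e^{-s}}\to e^s,\qquad\pi=\frac{d}{1+(d-1)e^{\delta}}\to e^{-\delta}.$$

So the inequality is asymptotically an equality for every $s$ and $\delta$.

**Example 3 (Both hypotheses matter).** Take a function on the circle with two separated wells of unequal depth. It has a spurious trap, although $S_\delta$ is tiny for small $\delta$. As a deterministic function, its law is log-concave but not invariant. After a uniformly random rotation, its law is invariant but not log-concave.

### 5.2 Spherical Spin Glasses

Let $\xi(q)=\sum_{p=2,4,\dots}c_pq^p$ with $c_p\ge0$ and $0<\sum_p2^pc_p<\infty$, and let $h>0$. The *even spherical spin glass with field $h$* is the centered Gaussian function on the unit sphere with

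$$d\,\mathbb E f(x)f(y)=\xi(\langle x,y\rangle)+h^2\langle x,y\rangle.\tag{2}$$

Since $0\le\xi(1)-\xi(q)\le\xi'(1)(1-q)$, the function $f/\sqrt{h^2+\xi'(1)}$ satisfies Assumption 3.2 with $a^2=h^2/(h^2+\xi'(1))$. This rescaling changes neither BPM nor $t_c$.

Let $q_0$ be the smallest point in the support of the zero-temperature Parisi measure, with $q_0=1$ if that measure is zero. Appendix D recalls the definition.

**Theorem 5.1.** For the model (2):

1. The critical radius is $t_c=\sqrt{2(1-q_0)}$.
2. Suppose that $\xi(q)=q^p$ with $p\ge4$ even and $0<h^2<p(p-2)$. Then $0<t_c<\sqrt2$. For every $T\in(0,t_c)$, with probability tending to one, there is a starting point from which BPM on the *unperturbed* $f$ never reaches the minimizer.

By Chen and Sen (2017, Proposition 1), $q_0=1$ exactly when $h^2\ge\xi''(1)-\xi'(1)$. For weaker fields, the expected number of critical points is exponential in $d$ (Belius et al., 2022), and Theorem 5.1 identifies the radius that overcomes them.

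The radius can be explicit. If $q_0<1$ and $(\xi'')^{-1/2}$ is concave, then $q_0$ solves $q\xi''(q)=\xi'(q)+h^2$ (Chen and Sen, 2017, Proposition 2). For $\xi(q)=q^2/2+q^4/24$, this gives

$$t_c=\sqrt{2-2(3h^2)^{1/3}}\qquad(0<h^2\le1/3).$$

The critical radius therefore takes every value in $(0,\sqrt2)$ within the rugged phase.

### 5.3 Broximal Alignment

Our guarantees cannot be obtained by verifying Euclidean alignment.

**Proposition 5.2.** Let $\xi(q)=q^2/2$, so that $t_c=0$ for every $h>0$. For each $T\in(0,\sqrt2)$ and all sufficiently small fixed $h>0$, the landscape fails Broximal Alignment at radius $T$ with probability tending to one.

## 6 Practical Considerations

Exact minimization over a ball is intractable in general. Gruntkowska et al. (2026) suggest replacing the objective by a local model. On homogeneous Gaussian landscapes, this strategy has a global guarantee.

Suppose that continuous models $m_x$ satisfy

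$$|f(y)-m_x(y)|\le L\|y-x\|^3\qquad\text{for all }x,y\in\mathcal M.\tag{3}$$

Following Nesterov and Polyak (2006), take

$$x_{k+1}\in\operatorname*{arg\,min}_{y\in\mathcal M}\big\{m_{x_k}(y)+L\|y-x_k\|^3\big\}.\tag{4}$$

This is a broximal step on the model, with the adaptively chosen radius $\|x_{k+1}-x_k\|$.

**Theorem 6.1.** Let Assumption 3.2 and (1) hold, with $\delta\in(0,1]$ and $d\ge256/\delta^2$. Fix $T>t$ and $L>0$, and put $s=\min\{4,\,250\sqrt{LT}/a\}$. There are $\varepsilon>0$ and $K$, depending only on $a,\delta,t,T,L$, such that the following holds with probability at least $1-5e^{-s^2d/256}$. For all models satisfying (3) and every starting point, if each step (4) is solved to additive accuracy $\varepsilon$, then

$$\min_{k\le K}f(x_k)\le f_\star+s.$$

If $t_c=0$ and $L$ is independent of $d$, any fixed accuracy is therefore reached in a dimension-free number of steps.

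For the model (2) with polynomial $\xi$, second-order Taylor models satisfy (3) with a constant $L$, with high probability. This is because a standard Gaussian tensor of fixed order has injective norm $O(\sqrt d)$. Once the angle between $y$ and $x_k$ is fixed, (4) minimizes a quadratic over a sphere. A grid over that angle thus solves each step to fixed accuracy in polynomial time.

## 7 Summary and Outlook

On homogeneous log-concave landscapes, the probability of a distant near-tie controls the number of traps. In the Gaussian class of Assumption 3.2, this identifies the exact radius for stable global convergence of BPM and gives a dimension-free iteration count.

Three limitations remain. First, we prove failure below $t_c$ for the unperturbed objective only in the pure spherical models. Second, exact convergence still uses the ball oracle. Third, planted inference problems and neural network losses do not generally satisfy our assumptions, and Example 3 shows that some substitute for them would be needed.

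# Appendix

## A Facts and Lemmas

Let $\nu$ be the invariant probability measure on $\mathcal M$ in case (a), and Lebesgue measure in case (b). Let $\Phi$ be the standard normal distribution function. We use the Sudakov–Fernique, Borell–TIS and Cameron–Martin theorems in their standard forms.

**Fact A.1 (Prékopa, 1973; Borell, 1974).** Let $V$ be a random continuous function with a log-concave law. Let $W(V,x,s)\ge0$ be measurable and jointly log-concave, where $x\in\mathbb R^n$ and $s\in\mathbb R$. Then $s\mapsto\int\mathbb E\,W(V,x,s)\,dx$ is log-concave. The same holds with the variable $x$ omitted.

This is Borell's inequality for the log-concave product measure $\mathbb P\otimes dx\otimes e^u\,du$, applied to the $s$-sections of the convex set $\{e^u<W(V,x,s)\}$.

**Fact A.2 (Bakry and Ledoux, 1996).** Let $f$ be a centered continuous Gaussian field on a compact set. Let $W$ be a positive, continuous, log-concave functional with $W(f)\le Ce^{C\|f\|_\infty}$, and put $dQ=W\,d\mathbb P/\mathbb EW$. Let $D$ be formed by taking suprema and infima of increments of $f$, each of variance at most $\sigma^2$. Then

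$$\Phi^{-1}\big(Q(D\le u+v)\big)\ge\Phi^{-1}\big(Q(D\le u)\big)+v/\sigma\qquad(u\in\mathbb R,\ v\ge0).$$

*Proof.* Write $f=\sum_i\theta_i\varphi_i$ with independent standard Gaussians $\theta_i$. The partial sums $f_n$ converge uniformly almost surely. For $f_n$, the reweighted law has a log-concave density with respect to standard Gaussian measure, and $D$ is $\sigma$-Lipschitz in $\theta$. The claim is then the Gaussian isoperimetric inequality for such measures.

By Jensen's inequality and Fernique's theorem, $W(f_n)$ is bounded in $L^2$. Hence the reweighted laws of $D(f_n)$ converge weakly to that of $D(f)$. The inequality passes to the limit at continuity points, and then everywhere by right continuity. ∎

**Lemma A.3.** If $f$ has compact sublevel sets, every run of BPM with radius $T$ reaches a $T$-trap.

*Proof.* Otherwise the values decrease strictly. For $j\ge k+2$, we then have $f(x_j)<f(x_{k+1})=\min_{\mathcal B(x_k,T)}f$, so $\|x_j-x_k\|>T$. This contradicts compactness. ∎

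**Lemma A.4.** Let Assumption 3.2 hold, and suppose that $\int f\,d\nu=0$. Put $k(x,y)=d\,\mathbb Ef(x)f(y)$, $k_0=k(x,x)$ and $\rho(x,y)=k_0-k(x,y)$. Then:

1. $\frac{a^2}2\|x-y\|^2\le\rho(x,y)\le2$ and $k_0\le2$.
2. $\nu(\mathcal B(x,\ell))\ge(\ell/3)^d$ for $x\in\mathcal M$ and $0<\ell\le1$.
3. There is an absolute constant $\varepsilon_0\in(0,1)$ such that, for $0<\varepsilon\le\varepsilon_0$, the event
$$\mathcal E=\big\{\|f\|_\infty\le2,\ \text{and }|f(x)-f(y)|\le\varepsilon\text{ whenever }\|x-y\|\le\varepsilon^2\big\}$$
has probability at least $1-3e^{-d/4}$.

*Proof.* By invariance, $k_0$ is constant, so $2\rho(x,y)=d\,\mathbb E(f(x)-f(y))^2$. Averaging over $y$ gives $k_0=\int\rho(x,y)\,d\nu(y)$. This proves part 1.

A maximal $\ell$-separated subset $\{x_i\}$ of $\mathcal M$ has at most $(3/\ell)^d$ points. The balls $\mathcal B(x_i,\ell)$ cover $\mathcal M$, and all balls of radius $\ell$ have the same measure. This proves part 2.

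For part 3, compare $f$ with $\langle z,x\rangle/\sqrt d$, where $z$ is standard Gaussian. Sudakov–Fernique gives $\mathbb E\max f\le1$, so Borell–TIS gives $\mathbb P(\|f\|_\infty>2)\le2e^{-d/4}$. In the same way, the oscillation of $f$ on $\mathcal B(x_i,2\ell)$ has mean at most $4\ell$, and it exceeds $4\ell(1+u)$ with probability at most $e^{-du^2/2}$. Take $\ell=\varepsilon^2$ and $u=\sqrt{2+2\log(3/\ell)}$. The union bound over $i$ is at most $e^{-d}$, and $4\ell(1+u)\le\varepsilon$ for small $\varepsilon$. ∎

## B Proof of Theorem 4.1

For $\beta\ge1$, write $Z(E)=\int_Ee^{-\beta f}d\nu$. For $u\in\mathbb R$, define a smooth substitute for the trap count:

$$w_u(x)=\frac{e^{-\beta f(x)}}{Z(\mathcal B(x,t))+e^{-\beta u}Z(\mathcal M\setminus\mathcal B(x,t))},\qquad g_\beta(u)=\mathbb E\int w_u\,d\nu.$$

Then $g_\beta(0)=1$, and $g_\beta(u)$ lies between $1$ and $e^{\beta u}$.

**Step 1: $g_\beta$ is log-concave.** We have

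$$\frac1{w_u(x)}=\int\exp\Big(-\beta\big[f(y)-f(x)+u\,\mathbf 1_{\|y-x\|>t}\big]\Big)\,d\nu(y).$$

By Hölder's inequality, $w_u(x)$ is jointly log-concave in $(f,u)$. In case (a), invariance gives $g_\beta(u)=\mathbb Ew_u(o)$ for any fixed $o\in\mathcal M$, and Fact A.1 applies.

In case (b), stationarity of the increments gives

$$g_\beta(u)=\int\mathbb E\left[\left(\int e^{-\beta[\langle\mathbf Ax,z\rangle+\frac12\langle z,\mathbf Az\rangle+V(z)-V(0)+u\mathbf 1_{\|z\|>t}]}\,dz\right)^{-1}\right]dx.$$

The exponent is affine in $(V,x,u)$, so Fact A.1 applies again.

Since $g_\beta(0)=1$, in both cases

$$g_\beta(s)\le g_\beta(-\delta')^{-s/\delta'}\qquad(0<\delta'<\delta).\tag{5}$$

We now let $\beta\to\infty$. For a fixed realization, $\int e^{-f}d\nu$ is finite and $\nu$ has full support. Hence $Z(\{f\ge v\})=O(e^{-\beta v})$. Also, for any neighborhood $U$ of a point $x$ and any $\zeta>0$, there is $c>0$ with $Z(U)\ge ce^{-\beta(f(x)+\zeta)}$.

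**Step 2: The limit at $-\delta'$.** Suppose that $\operatorname{diam}S_\delta\le t$. For $x\in S_\delta$, the complement of $\mathcal B(x,t)$ misses $S_\delta$. Therefore

$$\int w_{-\delta'}\,d\nu\ge\frac{Z(S_\delta)}{Z(\mathcal M)+e^{\beta\delta'}Z(\mathcal M\setminus S_\delta)}\longrightarrow1.$$

By Fatou's lemma, $\liminf_\beta g_\beta(-\delta')\ge\pi$.

**Step 3: The limit at $s$.** Let $T'=(t+T)/2$ and $r=(T-t)/4$. Almost surely, $f$ has a unique minimizer on each ball with rational center and radius that meets $\mathcal M$. One such ball lies between the balls of radii $T'$ and $T$ around any given point. Thus every $T$-trap $x$ is the unique minimizer on $\mathcal B(x,T')$. Distinct traps are more than $T'$ apart, so their $r$-balls are disjoint.

If $x$ is a $T$-trap with $f(x)<f_\star+s$, then

$$\int_{\mathcal B(x,r)}w_s\,d\nu\ge\frac{Z(\mathcal B(x,r))}{Z(\mathcal B(x,T'))+e^{-\beta s}Z(\mathcal M)}\longrightarrow1.$$

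Summing over traps and using Fatou's lemma gives $\mathbb EN_T(s)\le\liminf_\beta g_\beta(s)$. By (5) and Step 2, this is at most $\pi^{-s/\delta'}$. Letting $\delta'\uparrow\delta$ proves the inequality.

Finally, $N_T(s)\ge1$, so $\mathbb P(N_T(s)\ge2)\le\pi^{-s/\delta}-1$. When $N_T(s)=1$, the trap supplied by Lemma A.3 is the global minimizer. ∎

## C Proofs of Theorem 4.2, Corollary 4.3 and Theorem 6.1

To bound the number of steps, we must also exclude points at which BPM makes very little progress.

**Proposition C.1 (Uniform descent).** Let $a,\delta\in(0,1]$, $s\in(0,4]$ and $0<t<T$. Put

$$\eta=s^2/1024,\qquad\kappa=a^2\eta/24.$$

There is $\varepsilon\in(0,\delta/4]$, depending only on $a,\delta,s,t,T$, with the following property. Let Assumption 3.2 and (1) hold, with $d\ge256/\delta^2$. Then, with probability at least $1-5e^{-s^2d/256}$, we have $\max f-f_\star\le4$, and every $x\in\mathcal M$ with $f(x)\ge f_\star+s$ admits $y\in\mathcal B(x,T)$ such that

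$$f(y)<f(x)-\varepsilon-\frac\kappa T\|y-x\|^3.\tag{6}$$

*Proof.* Subtracting $\int f\,d\nu$ from $f$ affects neither the hypotheses nor the conclusion, so we may use Lemma A.4. Choose $\varepsilon\le\min\{\varepsilon_0,\delta/4,s/11,T\}$ so small that

$$r:=\Big(\frac{4\varepsilon T}\kappa\Big)^{1/3}\le T-t,\qquad\Lambda:=\frac{3\kappa r^4}{2T^2}\le\frac{\eta\varepsilon}{\log(3/\varepsilon^2)}.$$

This is possible because $\Lambda=O(\varepsilon^{4/3})$. Set $\beta=(d/\varepsilon)\log(3/\varepsilon^2)$. Then $\beta\Lambda\le\eta d$, and every ball of radius $\varepsilon^2$ has measure at least $e^{-\beta\varepsilon}$. The latter bound has the following consequence.

$(\ast)$ If $F\le u$ on a ball $\mathcal B(x,\varepsilon^2)\subseteq E\subseteq\mathcal M$, then $E\cap\{F\le u+\varepsilon\}$ carries at least half of $\int_Ee^{-\beta F}d\nu$.

Call $x_0$ *bad* if $f(x_0)\ge f_\star+s$ and no $y\in\mathcal B(x_0,T)$ satisfies (6) at $x=x_0$. On this ball, $\|y-x_0\|^3/T\le4$. Since $\varepsilon+4\kappa<s$, the $T$-ball of a bad point contains no global minimizer. In particular, there are no bad points if $t\ge\operatorname{diam}\mathcal M$, and Lemma A.4 finishes that case. Otherwise, define

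$$w(x;f)=\Big(\int_{\mathcal B(x,t)}e^{-\beta(f(y)-f(x))}d\nu(y)\Big)^{-1},\qquad D_x(f)=\sup_{y\in\mathcal M\setminus\mathcal B(x,t)}\big(f(x)-f(y)\big).$$

**Step 1: A Gaussian tail bound for the weight $w$.** By invariance,

$$m(u):=\mathbb E\big[w(x;f)\mathbf 1\{D_x\le u\}\big]=\mathbb E\int w(z;f)\mathbf 1\{D_z\le u\}\,d\nu(z)$$

does not depend on $x$.

Any two points of $E=\{z:D_z<0\}$ are within distance $t$, since otherwise each would have a smaller value than the other. Thus $E\subseteq\mathcal B(z,t)$ for every $z\in E$, which gives $\int_Ew\,d\nu\le1$. Hence

$$m(-\delta/4)\le1.$$

Next, work on the event $\mathcal E\cap\{\operatorname{diam}S_\delta\le t\}$. Each $z\in S_{\delta/2}$ has $D_z\le-\delta/2$. Also $w(z;f)\ge e^{-\beta f(z)}/Z(\mathcal M)$. Applying $(\ast)$ around the minimizer and using $2\varepsilon\le\delta/2$, we get $\int_{S_{\delta/2}}w\,d\nu\ge\frac12$. Therefore

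$$m(-\delta/2)\ge\tfrac12\big(\tfrac12-3e^{-d/4}\big)\ge\tfrac15.$$

Apply Fact A.2 with $W=w(x;\cdot)$, $D=D_x$ and $\sigma=2/\sqrt d$. Then $Q(D\le u)=m(u)/\mathbb EW$. Put $v=\Phi^{-1}(Q(D\le-\delta/4))$. Since $\delta\sqrt d/8\ge2$,

$$\tfrac15\Phi(v)\le Q(D\le-\delta/2)\le\Phi(v-2).$$

For $v\le0$, comparing normal densities gives $\Phi(v-2)\le e^{-2}\Phi(v)$, and $e^{-2}<\frac15$. So $v>0$. It follows that $\mathbb EW\le2m(-\delta/4)\le2$ and $Q(D\le0)\ge\frac12$. A second use of Fact A.2 gives

$$\mathbb E\big[w(x;f)\mathbf 1\{D_x>u\}\big]\le2\Phi(-u\sqrt d/2)\le e^{-du^2/8}\qquad(u\ge0).\tag{7}$$

The exponent does not depend on $t$, $\delta$ or $\beta$. This allows the shift $\eta$ below to depend on $s$ alone.

**Step 2: Adding a shallow well.** Let $f^x=f-\eta k(x,\cdot)$, so that

$$f^x(y)-f^x(x)=f(y)-f(x)+\eta\rho(x,y).$$

Define

$$I=\int w(x;f^x)\,\mathbf 1\{f(x)\ge-2,\ D_x(f)>s/2\}\,d\nu(x).$$

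When the indicator equals one, Lemma A.4 gives $f^x(x)\ge-3$ and $D_x(f^x)>s/2-2\eta\ge s/4$. For fixed $x$ and measurable $\Psi\ge0$, the Cameron–Martin formula reads

$$\mathbb E\Psi(f^x)=\mathbb E\big[\Psi(f)\,e^{-\eta df(x)-\eta^2dk_0/2}\big].$$

Take $\Psi(f)=w(x;f)\mathbf 1\{f(x)\ge-3,\ D_x(f)>s/4\}$. By (7),

$$\mathbb EI\le e^{3\eta d}e^{-ds^2/128}=e^{-5\eta d}.\tag{8}$$

**Step 3: One bad point makes $I$ large.** Suppose that $\mathcal E$ holds and $x_0$ is bad. Set

$$B=\mathcal B(x_0,T),\qquad\psi(y)=\frac\kappa T\|y-x_0\|^3,\qquad F=f-f(x_0)+2\psi.$$

Badness gives $F\ge\psi-\varepsilon$ on $B$, and $\mathcal E$ gives $F\le2\varepsilon$ on $\mathcal B(x_0,\varepsilon^2)$. By $(\ast)$, the set $A=B\cap\{F\le3\varepsilon\}$ carries at least half of $\int_Be^{-\beta F}d\nu$.

Let $x\in A$. Then $\psi(x)\le4\varepsilon$, so $\|x-x_0\|\le r$ and $\mathcal B(x,t)\subseteq B$. Moreover, $f(x)\ge f(x_0)-5\varepsilon$. Since $B$ contains no global minimizer,

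$$D_x(f)\ge f(x)-f_\star\ge s-5\varepsilon>s/2.$$

The indicator in $I$ therefore equals one on $A$.

On the full Euclidean ball of radius $T$ around $x_0$, the Hessian of $2\psi$ has norm at most $12\kappa$. Also $\|\nabla(2\psi)(x)\|\le6\kappa r^2/T$ and $\eta\rho(x,y)\ge12\kappa\|y-x\|^2$. Hence, for $y\in B$,

$$2\psi(y)-2\psi(x)-\eta\rho(x,y)\le\frac{6\kappa r^2}T\|y-x\|-6\kappa\|y-x\|^2\le\Lambda.$$

Equivalently, $f^x(y)-f^x(x)\ge F(y)-F(x)-\Lambda$. This gives

$$w(x;f^x)\ge e^{-\beta\Lambda}\,\frac{e^{-\beta F(x)}}{\int_Be^{-\beta F}d\nu}.$$

Integrating over $A$ yields $I\ge\frac12e^{-\eta d}$.

By (8) and Markov's inequality, the probability that $\mathcal E$ holds and a bad point exists is at most $2e^{-4\eta d}$. The total failure probability is at most $3e^{-d/4}+2e^{-4\eta d}\le5e^{-s^2d/256}$. ∎

### Proof of Theorem 4.2

If $d<256/\delta^2$, the probability bound is vacuous. Otherwise, apply Proposition C.1 with $s=\delta/2$. Call its constant $\varepsilon_1$, and set $\varepsilon=\varepsilon_1/4$.

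We first strengthen (1). We may assume $t<\operatorname{diam}\mathcal M$, since otherwise BPM finishes in one step. Let

$$Y=\inf_{\|x-y\|>t}\max\{f(x),f(y)\}-f_\star.$$

By (1), $\mathbb P(Y\ge\delta)\ge\frac12$. Fact A.2 with $W=1$ and $D=-Y$ gives $\mathbb P(Y\le\delta/2)\le e^{-\delta^2d/32}$. So, with probability at least $1-6e^{-\delta^2d/1024}$, the conclusion of Proposition C.1 holds and $\operatorname{diam}S_{\delta/2}\le t$.

On this event, run BPM on any $\varepsilon$-perturbation $\tilde f$. If $x_k\notin S_{\delta/2}$, take $y$ as in (6). Then

$$f(x_{k+1})\le\tilde f(x_{k+1})+\varepsilon\le\tilde f(y)+\varepsilon\le f(y)+2\varepsilon<f(x_k)-2\varepsilon.$$

Since $\max f-f_\star\le4$, some $k\le\lceil2/\varepsilon\rceil$ has $x_k\in S_{\delta/2}$. Every minimizer of $\tilde f$ lies in $S_{2\varepsilon}\subseteq S_{\delta/2}$, and hence within distance $t$ of $x_k$. Thus $x_{k+1}$ minimizes $\tilde f$. Take $K=\lceil2/\varepsilon\rceil+1$. ∎

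### Proof of Corollary 4.3

Part 1 follows from Theorem 4.2 and the definition of $t_c$.

For part 2, put $\delta=\varepsilon/2$. For infinitely many $d$, with probability greater than $\frac12$, there are $x,y\in S_\delta$ with $\|x-y\|>T$. Lower the value at $x$ to $f_\star-\delta/2$ and the value at $y$ to $f_\star-\delta$. The result is an $\varepsilon$-perturbation $\tilde f$ with $\operatorname{brox}^T_{\tilde f}(x)=\{x\}$, and $x$ is not optimal. ∎

### Proof of Theorem 6.1

Apply Proposition C.1 with the stated $s$. Call its constant $\varepsilon_1$, and set $\varepsilon=\varepsilon_1/2$. If $s=4$, the bound on the range of $f$ suffices. Otherwise, $\kappa=62500LT/24576\ge2LT$.

Whenever $f(x_k)\ge f_\star+s$, take $y$ as in (6). By (3) and the accuracy of the step,

$$f(x_{k+1})\le m_{x_k}(x_{k+1})+L\|x_{k+1}-x_k\|^3\le f(y)+2L\|y-x_k\|^3+\varepsilon<f(x_k)-\varepsilon.$$

Hence $K=\lceil4/\varepsilon\rceil$ steps suffice. ∎

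## D Proofs for Section 5

### D.1 Known Results on Spherical Models

We use the following results of Auffinger and Chen (2018). They are stated there for a deterministic external field, whereas the field in (2) is $h\langle z,x\rangle/\sqrt d$ with $z$ standard Gaussian. After a rotation, the two models differ uniformly by at most $h\,\big|\|z\|/\sqrt d-1\big|$. This tends to zero in $L^1$, so the statements transfer.

For $b\in\mathbb R$ and a nonnegative measure $\mu=\gamma(r)\,dr+\Delta\delta_{\{1\}}$ on $[0,1]$, with $\gamma$ right-continuous, put $\chi(r)=b-\int_{[r,1]}\xi''\,d\mu$. When $\chi(0)>0$, define

$$\mathcal P(b,\mu)=\frac12\left(\frac{h^2}{\chi(0)}+\int_0^1\frac{\xi''(r)}{\chi(r)}\,dr+b-\int r\xi''(r)\,d\mu(r)\right).$$

**(P1)** (Theorem 10 and Proposition 1.) The limit $E_\star$ of $-f_\star$ is the minimum of $\mathcal P$ over such pairs with $\gamma$ nondecreasing. The minimizer $(b_P,\mu_P)$ is unique. The *Parisi measure* is the measure on $[0,1)$ with distribution function $\gamma_P$. Since $h>0$, we have $q_0>0$.

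**(P2)** (Theorem 2.) For every $\zeta>0$, there is $\delta>0$ such that, with probability tending to one, all $x,y\in S_\delta$ satisfy $\langle x,y\rangle>q_0-\zeta$. For all $\zeta,\delta>0$, with probability tending to one, some $x,y\in S_\delta$ satisfy $|\langle x,y\rangle-q_0|<\zeta$.

**(P3)** (Proposition 3.) At the minimizer, let

$$\phi(r)=\frac{h^2}{\chi(0)^2}+\int_0^r\frac{\xi''(v)}{\chi(v)^2}\,dv-r,\qquad\bar\phi(u)=\int_u^1\phi(r)\xi''(r)\,dr.$$

Then $\phi(1)=0$, $\bar\phi\ge0$, and $\bar\phi$ vanishes on the support of the Parisi measure.

**(P4)** (Theorem 11, the Guerra–Talagrand bound, with multiplier zero.) Let $u\in(0,1)$. If $\gamma$ is nondecreasing on each of $[0,u)$ and $[u,1)$, and $\gamma(u-)\le2\gamma(u)$, then

$$\lim_{\zeta\downarrow0}\limsup_{d\to\infty}\mathbb E\sup_{|\langle x,y\rangle-u|<\zeta}\big(-f(x)-f(y)\big)\le2\mathcal P(b,\mu).$$

### D.2 Proof of Theorem 5.1

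Part 1 follows from (P2), because $\|x-y\|^2=2-2\langle x,y\rangle$.

In part 2, we have $h^2<\xi''(1)-\xi'(1)$, so $q_0\in(0,1)$. We show that $S_\delta$ splits into small, distant clusters. The argument is the usual perturbation of the two-replica bound; Auffinger and Chen prove the corresponding statement at zero field.

**Step 1: $\bar\phi>0$ on $(q_0,1)$.** Suppose that $\bar\phi(u)=0$ for some $u\in(q_0,1)$. By (P3), both $q_0$ and $u$ are interior minima of $\bar\phi$. Hence $\phi$ vanishes at $q_0$, at $u$, at a point between them by Rolle's theorem, and at $1$. So $\phi'$ has at least three zeros in $(0,1)$.

These zeros solve $\chi(r)=\sqrt{\xi''(r)}$. In the variable $z=\xi'(r)$, the left side is convex, since its derivative is $\gamma_P(r)$. The right side is a positive multiple of $z^{(p-2)/(2p-2)}$, which is strictly concave. There are therefore at most two solutions, a contradiction.

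**Step 2: Intermediate distances do not occur.** Fix $u\in(q_0,1)$ and let $\mu_\alpha=\mu_P+\alpha\mathbf 1_{[q_0,u)}dr$. Since $\gamma_P(u)>0$, this measure is admissible in (P4) for small $\alpha>0$. Differentiating gives

$$\frac{d}{d\alpha}\,2\mathcal P(b_P,\mu_\alpha)\Big|_{\alpha=0}=\int_{q_0}^u\phi(r)\xi''(r)\,dr=-\bar\phi(u)<0.$$

So the left side of (P4) is strictly below $2E_\star$.

Choose $\zeta>0$ with $\max\{T,2\zeta\}<t_c-\zeta$. Distances in $[\zeta,t_c-\zeta]$ correspond to a compact set of inner products inside $(q_0,1)$. By a finite cover and Gaussian concentration, there is $\delta>0$ such that, with probability tending to one, no two points of $S_\delta$ are at such a distance.

**Step 3: BPM stays in one cluster.** By (P2), with probability tending to one, $S_\delta$ contains two points more than $2\zeta$ apart. One of them, $x_0$, is at distance at least $\zeta$ from the unique minimizer. Start BPM there.

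The iterates remain in $S_\delta$. Each step has length at most $T<t_c-\zeta$, and hence less than $\zeta$ by Step 2. If $\|x_k-x_0\|<\zeta$, then $\|x_{k+1}-x_0\|<2\zeta$, and Step 2 improves this to $\|x_{k+1}-x_0\|<\zeta$. By induction, the minimizer is never reached. ∎

### D.3 Proof of Proposition 5.2

Write $f(x)=\langle x,\mathbf Wx\rangle+h\langle z,x\rangle/\sqrt d$, where $\mathbf W$ is a GOE matrix whose extreme eigenvalues $\lambda_\pm$ converge to $\pm1$. With probability tending to one, $\lambda_+-\lambda_-\ge1$ and $\|z\|\le2\sqrt d$. Let $v$ be a unit eigenvector for $\lambda_+$. Every unit vector $u$ then satisfies

$$e(u):=\langle u,\mathbf Wu\rangle-\lambda_-\ge\langle u,v\rangle^2.$$

The unique minimizer has $e(x_\star)\le4h$. Write $x_\star=\alpha v+\sqrt{1-\alpha^2}\,y$, where $y$ is a unit vector orthogonal to $v$. Then $\alpha^2\le4h$ and $e(y)\le e(x_\star)\le4h$.

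Let $T=2\sin(\tau/2)$ with $\tau\in(0,\pi/2)$, and take $x=v\sin\tau-y\cos\tau$. Since $-y\in\mathcal B(x,T)$, any $u\in\operatorname{brox}_f^T(x)$ has $e(u)\le8h$, and so $|\langle u,v\rangle|\le\sqrt{8h}$. The constraint $\langle u,x\rangle\ge\cos\tau$ now gives

$$\langle u,-y\rangle\ge1-\sqrt{8h}\,\tan\tau.$$

As $h\downarrow0$, uniformly in $d$, we obtain $\|u-x_\star\|\to2$ and $\|x-x_\star\|\to2\cos(\tau/2)\in(T,2)$. For small $h$, the ball $\mathcal B(x,T)$ therefore contains no minimizer, yet the step increases the distance to $x_\star$. The alignment inequality would imply $\|u-x_\star\|\le\|x-x_\star\|$, so it fails. ∎
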